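# Learning Black-Box Circuit Modules That Share Hidden Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic modules interact through cellular resources that are not measured and whose laws are poorly known. We determine how many inputs must be varied at a time to learn such modules without knowing any functional form. The output of each module, its load on $r$ hidden resources, and the supply of the host are all unknown nonlinear maps. We assume only that loads add and that $2r+1$ of the modules satisfy a nondegeneracy condition. For steady-state data near a baseline, the answer is exactly $\max\{3,r+1\}$, however many modules there are. Thus, with one or two resources, pairwise experiments never suffice and triples always do. These experiments determine the modules up to changes of coordinates that affect no prediction, even after the modules are rewired. The number $2r+1$ cannot be lowered in general. For dynamical modules, $r+2$ inputs always suffice, and the exact answer is again $\max\{3,r+1\}$ for state-space modules, apart from a possible null set of cases when $r\ge3$ is odd. We also prove a nearly Lipschitz error bound for inexact data.

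## I. Introduction

A genetic module behaves differently when other modules are present, because they compete for ribosomes, RNA polymerase and other resources [2], [3]. Predictive design therefore requires two descriptions of each module: how it responds to the state of the cell, and how it changes that state. Neither is directly observable, and testing all combinations of inputs is infeasible for a large collection of modules.

Wang, Sontag and Del Vecchio [1] introduced *modular identifiability* to address this problem. They proved that modules can be recovered by varying one input at a time when the outputs are known to have the form $Y_i=\theta_if_i(u_i)/(1+\sum_jf_j(u_j))$. This formula describes the steady state of one particular model with one resource. They left open the treatment of more general context effects, of dynamics, and of noise.

In this paper, we remove the known formula and keep only the conservation law behind it. The modules and the host are black boxes, coupled through $r$ unmeasured variables. No module is calibrated in advance. We ask for the least number of inputs that must be varied together in order to learn the modules.

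We show that this number is $\max\{3,r+1\}$. Since each module is a function of $r+1$ variables, $r+1$ is the natural lower bound. It is attained when there are two or more resources, but a cubic identity prevents this when there is only one. After $2r+1$ reference modules have been characterized together, each further module needs a single family of experiments. We also treat dynamical modules and inexact data.

**Related Work.** Identifiability has been studied for linear networks [4], for nonlinear networks with measured nodes [5], and for unknown functions inside a specified differential equation [6]. In machine learning, extrapolation to unseen combinations has been proved for additive decoders [7] and additive latent shifts [8]. Here the contribution of each module to the hidden state depends in an unknown way on that state. Individual demands can be recovered from market equilibria when prices are observed and agents maximize utility [9]. We have no counterpart of either assumption.

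Several of our ingredients have precedents. Using an unperturbed gene as a sensor of load is the idea of the capacity monitor [10]. The count $2r+1$ appears in the Anderson–Rubin condition for linear factor analysis [11]. If the resources were measured and all inputs were varied together, uniqueness of the loads would follow from Chern's bound on the rank of a web [12]. With only $r+1$ inputs, we instead obtain Cauchy-type equations on curves [13]. We treat them with the classical device of differentiating until the equation becomes a contraction [14]. The main work is to prove that a contracting system always exists and that it leaves no spurious solutions.

## II. Problem Formulation

### A. General System Formulation

Signals belong to a space $X$. In the *static* case, $X=\mathbb R$. In the *dynamic* case, $X=C([0,t_f])$, all experiments start from the same state, and all maps are causal. Smooth means $C^\infty$ in the sense of Fréchet.

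A system $\Sigma$ with $n$ modules and $r\ge1$ resources is given by

$$Y_i=F_i(u_i,z),\qquad \sum_{i=1}^n d_i(u_i,z)=h(z).\tag{1}$$

The input $u_i\in U_i\subset X$ and the output $Y_i\in X$ are observed. The resource level $z\in Z\subset X^r$ is hidden. The output maps $F_i$, the *loads* $d_i$ and the *supply* $h$ are unknown smooth maps, the last two with values in $X^r$. The sets $U_i$ and $Z$ are open neighborhoods of $0$, each $U_i$ is convex, and $U=\prod_iU_i$.

We put the baseline at $u=0$, $z=0$, and absorb the loads at baseline input into $h$. Thus $d_i(0,z)=0$ and $h(0)=0$.

The modules in $I=\{1,\dots,2r+1\}$ are called *references*. They are as unknown as the others. Throughout, $B$ and $C$ denote $r$-element subsets of $I$. We write $d_B=\sum_{b\in B}d_b(u_b,z)$ and $F_C=(F_j(u_j,z))_{j\in C}$. A prime on a map denotes the derivative with respect to its inputs.

**Assumption 1.** The system is *regular*, meaning that $n\ge2r+1$ and:

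- (a) For each $u\in U$, the balance in (1) has a unique solution $z(u)\in Z$, and $\partial_z(h-\sum_id_i)$ is invertible there.
- (b) For each $B$, the operator $d_B'$ is everywhere invertible.
- (c) For each $C$, the map $F_C(0,\cdot)$ is injective and has an invertible derivative.

In words, any $r$ references can steer the resources, and any $r$ references can sense them. If these derivatives are invertible at the baseline, then Assumption 1 holds after shrinking the domains.

In the static case, (b) and (c) at the baseline can be tested by varying one input at a time. Given (a), they say that $\partial Y_C/\partial u_B$ is invertible whenever $B\cap C=\emptyset$.

By (a) and (b), $\partial z/\partial u_B$ is invertible. Hence, for $i\notin B$, the map $(u_i,u_B)\mapsto(u_i,z(u))$ is a local diffeomorphism. We use this fact repeatedly.

### B. Modular Identifiability

For a set $S$ of modules, define

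$$\mathcal U_S=\{u\in U: u_j=0\text{ for }j\notin S\},\qquad \mathcal U^k=\bigcup_{|S|\le k}\mathcal U_S .$$

The input set of [1] is $\mathcal U^1$. Experiments cannot reveal the coordinates used for the resources, or the units used for the loads at a given resource level. This leads to the following definition.

**Definition 1.** Two systems $\Sigma$ and $\hat\Sigma$ are *equivalent* if there are a local diffeomorphism $\phi$ with $\phi(0)=0$ and invertible linear operators $M(z)$ such that, for all $i$ and all $(x,z)$ near the origin,

$$\begin{aligned}\hat F_i(x,\phi(z))&=F_i(x,z),\\ \hat d_i(x,\phi(z))&=M(z)d_i(x,z),\\ \hat h(\phi(z))&=M(z)h(z).\end{aligned}\tag{2}$$

This ambiguity has no effect on circuit design.

**Proposition 1.** Impose the same relations among inputs and outputs on two equivalent systems, for example cascades or feedback loops. Within the region where (2) holds, the resulting circuits have the same solutions $(u,Y)$. This remains true if modules that draw no load at baseline are duplicated or removed.

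*Proof.* The substitution $z\mapsto\phi(z)$ preserves all outputs. It multiplies every term of the balance by the same invertible operator. ∎

**Definition 2.** A regular system $\Sigma$ is *modularly identifiable on* $\mathcal U^k$ if it is equivalent to every regular system $\hat\Sigma$, with the same $n$ and $r$, such that $\hat Y(u)=Y(u)$ for all $u\in\mathcal U^k$ near $0$. The least such $k$ is the *experimental order* of $\Sigma$.

## III. Model Structure Derivation

### A. Steady-State Models

Suppose that modules interact only through $r$ conserved species. Let $z$ be their free concentrations, and let the load of a module be the amounts that it sequesters. The conservation laws then give (1), after subtracting baseline values.

For the model of [1], let $w=1/(1+\sum_jf_j)$. The output is $\theta_if_i(u_i)w$, the load is $f_i(u_i)w$, and the supply is $1-w$. With positive $f_j$ and $\theta_j$, this system is regular as soon as three modules have $f_i'\neq0$ on their input ranges.

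For two resources, let $p$ and $w$ be the free polymerase and the free ribosomes. Consider, with positive parameters and positive $f_i$,

$$s_i=\frac{f_i(u_i)\,p}{K_i+p},\qquad Y_i=\theta_is_iw,$$

$$p+\sum_is_i=P_T,\qquad w+\sum_iJ_is_iw=R_T .$$

The balance is triangular and increasing, so (a) holds. The derivative of the $i$th load is $\partial_{u_i}s_i\cdot(1,J_iw)$. For fixed inputs, $Y_i/Y_j$ is a constant multiple of $(K_j+p)/(K_i+p)$. The system is therefore regular if five modules have $f_i'\ne0$, distinct $J_i$, and distinct $K_i$.

### B. Dynamical Models

A smooth state-space module started at its baseline equilibrium defines smooth causal maps near the baseline. Their derivatives at the baseline are constant matrices plus Volterra integral operators. Such modules satisfy the following assumption.

**Assumption 2.** For each $j\in I$, there are $a_j\in\mathbb R^r$ and a continuous kernel $G_j$ such that

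$$(d_j'(0,0)x)(t)=a_jx(t)+\int_0^tG_j(t,s)x(s)\,ds .$$

In the static case, put $a_j=d_j'(0,0)$. We call $A=(a_j)_{j\in I}$ the *load matrix*. Every $r\times r$ submatrix $A_B$ is invertible by (b). In the dynamic case, this follows by evaluating at $t=0$.

Signals without direct feedthrough can first be differentiated. For example, add the dynamics $\dot m_i=\delta_i(s_i-m_i)$ and $\dot Y_i=\gamma_i(\theta_im_iw-Y_i)$ to the two-resource model, with ribosome load $J_im_iw$. Let $p^*$ be the baseline value of $p$. Use $(p-p^*,\dot w)$ as the resource signal and $\ddot Y_i$ as the output, and differentiate the ribosome balance once. The feedthrough matrices in Assumption 1 are then invertible if the five references have $f_i'(0)\ne0$, distinct $J_i\delta_i$, and distinct $\delta_iK_i/(K_i+p^*)$. Adding a Volterra operator preserves invertibility, so this system is regular near the baseline.

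### C. Failure of Modular Identifiability

We next give three obstructions. The first two apply to every regular system.

**Proposition 2.** No regular system is modularly identifiable on $\mathcal U^r$.

*Proof.* Consider the static case, and let $\mathcal N\subset U$ be a compact neighborhood of $0$. The set

$$\{(u_1,z(u)):u\in\mathcal U^r\cap\mathcal N\}\cup(\{0\}\times\mathbb R^r)$$

is closed and has measure zero in $\mathbb R^{r+1}$. Let $\psi$ be a smooth function with exactly this zero set, and replace $F_1$ by $F_1+\psi$. The new system is regular and has the same outputs on $\mathcal U^r\cap\mathcal N$. Since $u\mapsto(u_1,z(u))$ is an open map, the outputs differ at inputs arbitrarily close to $0$. The systems are therefore not equivalent.

In the dynamic case, causality implies that the values of the signals at $t=0$ obey a static system. Its derivatives in Assumption 1 are surjective, hence invertible. Construct $\psi$ for that system and add $\psi(u_1(0),z(0))$ to $F_1$. ∎

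**Proposition 3.** If $r=1$, no regular system is modularly identifiable on $\mathcal U^2$.

*Proof.* Keep $F_j$ and $h$, and set

$$\hat d_j=d_j+d_j(h-d_j)(h-2d_j),$$

with products taken pointwise in time. The first derivatives at the baseline are unchanged, so $\hat\Sigma$ is regular near the baseline. Whenever $d_1+d_2+d_3=h$, expansion gives

$$\sum_{j=1}^3d_j(h-d_j)(h-2d_j)=6\,d_1d_2d_3 .$$

The same identity holds for any three modules. Thus $\hat z(u)=z(u)$ and $\hat Y(u)=Y(u)$ for small $u\in\mathcal U^2$.

By (b), there are arbitrarily small $u\in\mathcal U_{\{1,2,3\}}$ with $d_1d_2d_3\ne0$. In the dynamic case, take inputs that are nonzero at $t=0$. For these inputs $\hat z(u)\ne z(u)$, and (c) gives $\hat Y_1(u)\ne Y_1(u)$. ∎

Proposition 3 applies to the circuit of [1]. Without the known formula, all of its pairwise responses together fail to determine its response to three inputs.

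**Proposition 4.** For every $r$, there are two inequivalent static systems with $2r$ modules that satisfy (a)–(c), with all modules as references, and have the same outputs for all inputs.

*Proof.* Choose an $r\times2r$ matrix $A$ with orthonormal rows and nonzero maximal minors. Let the rows of $\hat A$ complete these rows to an orthonormal basis. Up to sign, the maximal minors of $\hat A$ are the complementary minors of $A$, so they are nonzero. Denote the columns by $a_i$ and $\hat a_i$. Put $h(z)=\hat h(z)=z$ and

$$d_i=a_iu_i,\quad F_i=a_i^\top z,\qquad \hat d_i=\hat a_iu_i,\quad \hat F_i=u_i-\hat a_i^\top z .$$

The outputs agree because $A^\top A+\hat A^\top\hat A$ is the identity. However, $\hat F_i$ depends on $u_i$ and $F_i$ does not. ∎

## IV. Case of $r+2$ Inputs

In this section, we prove that $r+2$ inputs always suffice. For static systems, the conclusion holds on an explicit region that need not be small.

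Let $Z_0=\bigcap_Bz(\mathcal U_B)$ be the set of resource levels that every group of $r$ references can produce. Define

$$\Omega_i=\{(u_i,z(u)):\ u\in\mathcal U_{B\cup\{i\}}\text{ for some }B\not\ni i,\ z(u)\in Z_0\}.$$

Thus $(x,z)\in\Omega_i$ when $z\in Z_0$ and some $r$ references can hold the resources at $z$ while module $i$ receives input $x$. The set $Z_0$ is an open neighborhood of $0$. The set $\Omega_i$ is open and contains $\{0\}\times Z_0$.

**Lemma 1.** Let $\Sigma$ and $\hat\Sigma$ be regular, with the same input domain, and suppose that $\hat Y=Y$ on $\mathcal U^{r+1}$. There is a diffeomorphism $\phi$ from $Z_0$ onto an open set such that $\hat z(u)=\phi(z(u))$ whenever $u\in\mathcal U^{r+1}$ and $z(u)\in Z_0$. Moreover, $\hat F_i(x,\phi(z))=F_i(x,z)$ on $\Omega_i$.

*Proof.* If $u\in\mathcal U^{r+1}$ vanishes on $C$, then

$$F_C(0,z(u))=\hat F_C(0,\hat z(u)).$$

Every level in $Z_0$ is attained by such an input. Hence $\phi_C=\hat F_C(0,\cdot)^{-1}\circ F_C(0,\cdot)$ is defined on $Z_0$, is a diffeomorphism onto its image, and maps $z(u)$ to $\hat z(u)$.

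Suppose that $C_1$ and $C_2$ differ in one element. Then $B=I\setminus(C_1\cup C_2)$ has $r$ elements, and inputs in $\mathcal U_B$ show that $\phi_{C_1}=\phi_{C_2}$. All the maps $\phi_C$ therefore equal one map $\phi$. Every input in $\mathcal U^{r+1}$ vanishes on some $C$, which proves the first claim. The second follows from $\hat Y_i=Y_i$. ∎

It remains to compare the loads. Put $g_i(x,z)=\hat d_i(x,\phi(z))$ and $g_0(z)=\hat h(\phi(z))$. Define the invertible operators

$$M_C(z)=g_C'(0,z)\,d_C'(0,z)^{-1}.$$

Fix $B_0=\{1,\dots,r\}$, let $M=M_{B_0}$, and set

$$e_i=g_i-Md_i,\qquad e_0=g_0-Mh.\tag{3}$$

To obtain (2), we must show that these errors vanish. Subtracting the two balances gives

$$\sum_{j=1}^ne_j(u_j,z(u))=e_0(z(u))\quad\text{for }u\in\mathcal U^{r+1},\ z(u)\in Z_0.\tag{4}$$

**Theorem 1.** Every regular system, static or dynamic, is modularly identifiable on $\mathcal U^{r+2}$. Moreover, if two regular static systems have the same input domain and the same outputs on all of $\mathcal U^{r+2}$, then (2) holds for every $z\in Z_0$ and every $x$ such that the segment from $(0,z)$ to $(x,z)$ lies in $\Omega_i$.

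*Proof.* For the first claim, shrink the input domains so that they coincide and the outputs agree on all of $\mathcal U^{r+2}$.

Fix $z\in Z_0$, a set $S=B\cup\{i\}$ with $i\notin B$, and $u\in\mathcal U_S$ with $z(u)=z$. Choose $C$ disjoint from $S$, and let $l\in C$. For $w\in\mathcal U_{S\cup\{l\}}$ near $u$, the data and Lemma 1 give

$$\hat F_C(w_C,\hat z(w))=F_C(w_C,z(w))=\hat F_C(w_C,\phi(z(w))).$$

By (c) and the inverse function theorem, $\hat z(w)=\phi(z(w))$. Consequently, for such $w$,

$$\sum_jd_j(w_j,z)=h(z)\quad\Longrightarrow\quad\sum_jg_j(w_j,z)=g_0(z).$$

Solve the first equation for $w_B$, and differentiate the second with respect to $w_i$ and $w_l$. Since $l\in C$ is arbitrary, we obtain

$$g_j'(u_j,z)=\Lambda\,d_j'(u_j,z)\quad\text{for }j\in S\cup C,\tag{5}$$

where $\Lambda=g_B'(u_B,z)\,d_B'(u_B,z)^{-1}$. Because $u_C=0$, the equations indexed by $C$ give $\Lambda=M_C(z)$.

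If $C_1$ and $C_2$ differ in one element, take $B=I\setminus(C_1\cup C_2)$ and $u\in\mathcal U_B$ with $z(u)=z$. Applying (5) to each of them gives $M_{C_1}(z)=\Lambda=M_{C_2}(z)$. Hence every $M_C$ equals $M$, and (5) shows that $e_i'=0$ on $\Omega_i$.

Since $e_i(0,z)=0$, the error $e_i$ vanishes on every segment in $\Omega_i$ from $(0,z)$ to $(x,z)$. Each small $z$ is produced by a small $u\in\mathcal U_B$, so (4) gives $e_0(z)=0$ near $0$. This proves the first claim.

For the second claim, we need $e_0=0$ throughout $Z_0$. Let $S\subset I$ have $r+1$ elements. We show that the curve $\Gamma=\{w\in\mathcal U_S:z(w)=z\}$ is connected.

A tangent of $\Gamma$ is a linear relation among the vectors $d_j'$, $j\in S$. A chord is a linear relation among their averages over intervals. By (b) and multilinearity, each $r\times r$ minor has one fixed nonzero sign in both situations. Cramer's rule shows that all nonzero tangents and chords have nonzero entries on $S$, with the same signs up to an overall reversal.

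Given distinct $u,\tilde u\in\Gamma$, follow $\Gamma$ from $u$ in the direction with the signs of $\tilde u-u$. Every coordinate is monotone. The arc stays in the compact box with corners $u$ and $\tilde u$, and continues until some coordinate reaches that of $\tilde u$. The remaining chord then has a zero entry, so it is zero. Thus $\Gamma$ is connected.

Now take $u\in\mathcal U_B$ with $z(u)=z\in Z_0$, and choose $S\supset B$. For each $b\in B$, the curve $\Gamma$ contains both $u$ and a point of $\mathcal U_{S\setminus\{b\}}$. The segment from $(0,z)$ to $(u_b,z)$ therefore lies in $\Omega_b$. Hence $e_b(u_b,z)=0$, and (4) gives $e_0(z)=0$. ∎

## V. Case of $r+1$ Inputs

Theorem 1 and Proposition 3 settle the case $r=1$. In the lemmas and proofs below, we assume $r\ge2$ unless stated otherwise.

### A. Motivation: A Functional Equation for the Loads

For $i\notin B$, let $\kappa^{i,B}(x,z)\in X^r$ be the local solution of

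$$d_i(x,z)+d_B(\kappa,z)=h(z),\qquad\kappa^{i,B}(0,0)=0.$$

It gives the inputs with which the references in $B$ compensate module $i$. For $e=(e_j)_{j\in I}$ and $i\in I\setminus B$, define

$$(\mathcal L^{i,B}e)(x,z)=e_i(x,z)+\sum_{b\in B}e_b\big(\kappa_b^{i,B}(x,z),z\big).$$

If the outputs agree on $\mathcal U^{r+1}$, then (3) and (4) give

$$\begin{gathered}\partial_x\mathcal L^{i,B}e=0\quad\text{for all }B\text{ and }i\in I\setminus B,\\ e_j(0,z)=0\ \ (j\in I),\qquad e_b'(0,z)=0\ \ (b\in B_0).\end{gathered}\tag{6}$$

It suffices to show that (6) forces $e=0$ near the origin. Indeed, (4) on $\mathcal U_{B_0}$ then gives $e_0=0$, and (4) on $\mathcal U_{B_0\cup\{i\}}$ gives $e_i=0$ for $i\notin I$.

### B. Properties of the Load Matrix

In this subsection, $S$ and $T$ denote subsets of $I$ with $r+1$ and $r+2$ elements, respectively. Let $v^S$ be a nonzero vector in $\ker A$ supported in $S$. It is unique up to scale, and $|v^S_j|$ is proportional to $|\det A_{S\setminus\{j\}}|\neq0$ for $j\in S$.

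Let $V_T$ be the plane of vectors in $\ker A$ supported in $T$. The coordinate functions $\ell_j$, $j\in T$, are pairwise independent linear forms on $V_T$. The zero line of $\ell_j$ is spanned by $v^{T\setminus\{j\}}$.

The first lemma provides units in which every reference can be compensated by strictly smaller inputs. We use two published results.

- The Knaster–Kuratowski–Mazurkiewicz theorem [15], in this form: relatively open sets $O_i\subset\{\rho_i>0\}$, one for each coordinate, that cover the standard simplex have a common point.
- Gottlieb's theorem [16]: the inclusion matrix between the $r$-subsets and the $(r+1)$-subsets of a set with $2r+1$ elements is invertible.

The first reduction in the proof is a version of the relation between tropical independence and tropical rank [17].

**Lemma 2.** There are $\rho_j>0$, $j\in I$, such that each $i\in I$ belongs to a set $S_i$ with

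$$\rho_i|v_i^{S_i}|>\rho_j|v_j^{S_i}|\quad\text{for all }j\in S_i\setminus\{i\}.$$

*Proof.* Let $O_i$ be the set of points $\rho$ of the standard simplex for which such an $S_i$ exists. It is open and contained in $\{\rho_i>0\}$, so it suffices to show that these sets cover the simplex.

Suppose that $\rho$ lies in none of them. Then, for every $S$, the maximum of $\rho_j|v^S_j|$ over $j\in S$ is attained at least twice. In particular, $\rho$ has fewer than $r$ zero entries.

Fix $T$, and consider the polygon

$$\mathcal P=\operatorname{conv}\{\pm\rho_j\ell_j:j\in T\}\subset V_T^* .$$

For each $a\in T$, evaluation at $v^{T\setminus\{a\}}$ attains its positive maximum on $\mathcal P$ at two distinct points, and hence along an edge. These edges and their opposites are $2(r+2)$ distinct edges. Since $\mathcal P$ has at most $2(r+2)$ vertices, there are no other edges, and every $\pm\rho_j\ell_j$ is a vertex.

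It follows that $\rho>0$ and that each maximum is attained exactly twice. Furthermore, as $a$ ranges over $T$, the pairs of maximizing indices are the distinct edges of a cycle through all of $T$.

Give $B$ the weight $|\det A_B|/\prod_{b\in B}\rho_b$, and call $B$ *heavy* if its weight is maximal. For fixed $S$, the number $\rho_j|v_j^S|$ is proportional to the weight of $S\setminus\{j\}$. Thus each $S$ contains either no heavy set or exactly two.

Let $W$ be the set of $a\in T$ such that $T\setminus\{a\}$ contains a heavy set. If $a\in W$ and $j$ is a maximizing index for $T\setminus\{a\}$, then $T\setminus\{a,j\}$ is heavy, so $j\in W$. Therefore $W$ spans at least $|W|$ edges of the cycle. This forces $W=\emptyset$ or $W=T$.

The property of containing a heavy set thus passes from any $S$ to any set that differs from it in one element. Hence every $S$ contains exactly two heavy sets. By Gottlieb's theorem, the indicator function of the heavy sets equals the constant $2/(r+1)$. This is impossible for $r\ge2$. ∎

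Contraction will control the high derivatives of $e$. For the low derivatives, call a nonzero $\gamma\in\mathbb R^I$ a *resonance of degree* $k\ge2$ if

$$\sum_{j\in I}\gamma_j(v_j^S)^k=0\quad\text{for every }S .$$

We use the following facts from [18, Theorems 3.2 and 4.2]. Let $P=\sum_{j\in T}\gamma_j\ell_j^k$ on $V_T$, where $k\ge r+1$ and at least two coefficients are nonzero. Then $P\not\equiv0$. By Sylvester's rule of signs, $P$ has at most $r+2$ real zero lines, counted with multiplicity. If $k$ is even, their number is also at most twice the number of positive coefficients, and at most twice the number of negative coefficients. A comparison of real zeros with numbers of powers is also used in the recent proof of Colombo's determinant conjecture [19].

We need one consequence of these facts.

**(∗)** For each $\beta\in\mathbb R^I$ and each even $m\ge r+1$, there is a set $T\ni1$ such that either $\beta_T=0$, or $\sum_{j\in T}\beta_j\ell_j^m$ has at most two distinct zero lines in $V_T$.

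Indeed, one of the two signs occurs at most $r$ times among the $2r+1$ entries of $\beta$. Choose $T\ni1$ on which that sign occurs at most once, and apply Sylvester's rule. If $\beta_T$ has just one nonzero entry, there is just one zero line.

**Lemma 3.** If $\gamma$ is a resonance of degree $k$, then $r$ and $k$ are odd and $k\ge r+2$. Moreover, on every $V_T$, all real zeros of $P=\sum_j\gamma_j\ell_j^k$ are simple. Almost every load matrix has no resonance.

*Proof.* If $\gamma_B=0$ for some $B$, then the equations for the sets $B\cup\{i\}$ give $\gamma=0$. Hence $\gamma$ has at least three nonzero entries in each $T$. The form $P$ vanishes on the $r+2$ lines $\ell_j=0$ in $V_T$.

Suppose that $k\le r+1$. Then $P$ vanishes on every $V_T$. Fix $B\subset S$. For each $l\in I\setminus S$, differentiating $P$ at $v^S$ in the direction $v^{B\cup\{l\}}$ gives

$$\sum_{b\in B}\gamma_b(v_b^S)^{k-1}(A_B^{-1}a_l)_b=0 .$$

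The $r$ vectors $A_B^{-1}a_l$ are independent, so $\gamma_B=0$, a contradiction.

Thus $k\ge r+2$. By Sylvester's rule, the $r+2$ known zero lines are simple and there are no others. Nonreal zeros occur in pairs, so $k\equiv r\pmod2$. Finally, (∗) excludes even $k$.

For the last claim, fix $k\ge3$. A resonance solves the square system

$$\gamma_i+\sum_{b\in B}\gamma_b\big(-(A_B^{-1}a_i)_b\big)^k=0,\qquad i\in I,$$

where $B=\{r+1,\dots,2r\}$ for $i\le r$, and $B=B_0$ otherwise. Its determinant is a rational function of $A$. Take $A=(\mathrm{Id}\mid O\mid0)$, where $O$ is orthogonal with all entries of modulus less than one. The system is then strictly diagonally dominant, so the determinant is not identically zero. Its zero set is null, and so is the union of these sets over $k$. ∎

Lemma 3 does not exclude resonances for odd $r$. The next lemma shows that, in the static case, they cannot persist when the resource level changes.

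**Lemma 4.** In the static case, the only solution of (6) in formal power series in $(x,z)$ is zero.

*Proof.* For $c\in\mathbb R^r$, consider polynomials $p_j$ in one variable with the following property:

$$\sum_{j\in I}p_j(x_j)\ \text{ is constant on each line }\ \{x\in\mathbb R^I:\operatorname{supp}x\subset S,\ Ax=c\}.\tag{7}$$

We first show that, for $c=a_1$, all of them have degree at most one. Suppose that their largest degree is $k\ge2$. Put $y_1=x_1-1$ and $y_j=x_j$ for $j\ne1$. Write the terms of degrees $k$ and $k-1$ of the sum as

$$P(y)=\sum_j\gamma_jy_j^k,\qquad Q(y)=\sum_j\beta_jy_j^{k-1}.$$

The line belonging to $S$ has direction $v^S$, so $\gamma$ is a resonance. By Lemma 3, $k-1$ is even and at least $r+1$.

If $1\in S$, the line passes through $y=0$, and therefore $Q(v^S)=0$. Choose $T\ni1$ as in (∗). The form $Q$ has at least $r+1>2$ zero lines in $V_T$, so $\beta_T=0$.

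The line belonging to $S=T\setminus\{1\}$ is $y=w+tv^S$, with $w\in V_T$ and $w_1=-1$. The coefficient of $t^{k-1}$ in (7) now gives $DP(v^S)w=0$. Since $w$ and $v^S$ span $V_T$, the zero $v^S$ is multiple. This contradicts Lemma 3.

Impose also $p_j(0)=0$ for all $j$, and $p_b'(0)=0$ for $b\in B_0$. For $c=a_1$, we get $p_b=0$ on $B_0$, and the sets $B_0\cup\{i\}$ then give $p=0$. For any fixed bound on the degrees, these conditions and (7) form a linear system whose matrix is polynomial in $c$. It is injective at $c=a_1$, and hence for a dense set of $c$.

Finally, suppose that (6) has a nonzero formal solution. Let $p(x,z)$ be its nonzero homogeneous part of lowest degree. For $S=B\cup\{i\}$, the linear part of $\kappa^{i,B}$ is

$$(v_B^S/v_i^S)\,x+A_B^{-1}Dh(0)z .$$

Thus, for each $z$, the polynomials $p_j(\cdot,z)$ satisfy the normalizations above and satisfy (7) with $c=Dh(0)z$. The matrix $Dh(0)$ is invertible by (a). Hence $p(\cdot,z)=0$ for a dense set of $z$, a contradiction. ∎

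### C. Modular Identifiability

We can now prove the main result.

**Theorem 2.** Every regular static system with $r\ge1$ hidden resources has experimental order exactly $\max\{3,r+1\}$.

*Proof.* By Propositions 2 and 3 and Theorem 1, it remains to show that every smooth solution $e$ of (6) vanishes near the origin when $r\ge2$.

*Step 1: contraction.* Rescale the inputs using Lemma 2, and put $B_i=S_i\setminus\{i\}$. There is now a number $q<1$ with $|v_b^{S_i}/v_i^{S_i}|<q$ for all $i\in I$ and $b\in B_i$. Fix $N\ge2$ with $rq^N\le1/4$.

Let $\varepsilon>0$ be small. Choose a sufficiently small common unit for the inputs, and then restrict $z$ to a sufficiently small closed ball. In this way we arrange that, for all $S=B\cup\{i\}\subset I$ with $i\notin B$, and all $b\in B$,

$$\big\|\kappa_b^{i,B}(x,z)-(v_b^S/v_i^S)x\big\|_{C^N(|x|\le1)}\le\varepsilon .\tag{8}$$

We also arrange that $e$ and all $\mathcal L^{i,B}e$ are defined for $|x|\le1$. The maps $\kappa_b^{i,B_i}(\cdot,z)$ send the unit ball into itself, with derivative of norm at most $q$. Define

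$$(\mathcal Tw)_i(x,z)=-\sum_{b\in B_i}w_b\big(\kappa_b^{i,B_i}(x,z),z\big).$$

In the $N$th derivative of a composition, every term except the leading one contains a derivative of $\kappa$ of order at least two. Therefore

$$\|\partial_x^N\mathcal Tw\|_\infty\le\tfrac14\|\partial_x^Nw\|_\infty+O(\varepsilon)\max_{1\le k<N}\|\partial_x^kw\|_\infty ,\tag{9}$$

where the norms include a maximum over components. The implied constant depends only on $r$ and $N$.

*Step 2: reduction to finitely many unknown functions of $z$.* Let $\Pi$ take the Taylor polynomial of degree $N-1$ in $x$ at $x=0$, and let $\mathcal R=(1-\Pi)\mathcal T$.

Suppose that $w$ is smooth and $\Pi w=0$. For $0\le l\le m$, let $|w|_{m,l}$ be the largest supremum norm of a derivative of total order $N+m$ with exactly $l$ differentiations in $z$. A derivative with $l$ differentiations in $z$ and fewer than $N$ in $x$ is bounded by $|w|_{l,l}$. These seminorms therefore control all derivatives of $w$.

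A $z$-derivative of order $l$ commutes with $\mathcal T$, up to terms in which $w$ has fewer $z$-derivatives and no higher total order. For $\varepsilon$ small, independently of $m$ and $l$, we obtain constants $L_m$ with

$$|\mathcal Rw|_{m,l}\le\tfrac12|w|_{m,l}+L_m\sum|w|_{m',l'} .$$

The sum is over the pairs $(m',l')\neq(m,l)$ with $l'\le m'\le m$ and $l'\le l$. For $m=l$, the coefficient $1/2$ comes from (9). For $m>l$, it comes from $rq^{N+m-l}\le1/4$. Induction on $m+l$ gives

$$|\mathcal R^sw|_{m,l}=O((3/4)^s)\quad\text{as }s\to\infty .$$

Let $p^1,\dots,p^D$ be a basis of the tuples of polynomials in $x$, of degree less than $N$, that satisfy the normalizations in (6). Since $\Pi\mathcal R=0$, the series

$$E^\nu=\sum_{s\ge0}\mathcal R^sp^\nu$$

converge with all derivatives, and $\Pi E^\nu=p^\nu$.

By (6), $e-\mathcal Te$ is independent of $x$. Hence $e=\Pi e+\mathcal Re$. Write $\Pi e=\sum_\nu\xi_\nu(z)p^\nu$. Because $\mathcal R$ commutes with multiplication by functions of $z$, iteration gives

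$$e(x,z)=\sum_{\nu=1}^D\xi_\nu(z)E^\nu(x,z).$$

*Step 3: elimination of the coefficients.* Substitute this expression into $\partial_x^k\mathcal L^{i,B}e(0,z)=0$, for all $i$, $B$ and $k\ge1$. We obtain

$$H(z)\xi(z)=0,$$

where $H$ is a matrix of smooth functions with $D$ columns and countably many rows.

Suppose that every $D\times D$ minor of $H$ has zero Taylor series at $0$. The Taylor series of $H$ then has rank less than $D$ over the fraction field of $\mathbb R[[z]]$. After clearing denominators, its kernel contains a nonzero $\tilde\xi\in\mathbb R[[z]]^D$. The formal series $\sum_\nu\tilde\xi_\nu E^\nu$ solves (6). It is nonzero, because its image under $\Pi$ is $\sum_\nu\tilde\xi_\nu p^\nu$. This contradicts Lemma 4, which applies to each of the $r$ components of the errors.

Some minor therefore has a derivative that does not vanish near $0$. The zero set of this minor has empty interior there. Thus $\xi=0$ on a dense subset of a neighborhood of $0$, and continuity gives $e=0$. ∎

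For dynamical modules, we replace Steps 2 and 3 by an estimate that does not depend on the signal space.

**Theorem 3.** A regular dynamic system that satisfies Assumption 2 has experimental order $\max\{3,r+1\}$ if $r=1$ or if its load matrix has no resonance. This covers every such system with $r$ even, and almost every load matrix for each odd $r$.

*Proof.* Again, only sufficiency for $r\ge2$ remains. Choose the scaling and $N$ as in Step 1. Give $X$ the equivalent norm $\sup_te^{-\lambda t}|x(t)|$. The integral operators in Assumption 2 have norm $O(1/\lambda)$, so

$$\partial_x\kappa_b^{i,B}(0,0)=(v_b^S/v_i^S)\,\mathrm{Id}+O(1/\lambda).$$

Given $\varepsilon$, first choose $\lambda$ large, then the unit of input small, and then the ball of resource levels small. This gives (8) and (9), with operator norms. It also makes the derivatives of $e$ up to order $N$ bounded on the unit ball.

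Fix $z$. Let $\mu$ be the largest of $\|\partial_x^Ne\|_\infty$ and the numbers $\|\partial_x^ke(0)\|$, $1\le k<N$. By Taylor's formula, $e$ and its derivatives up to order $N$ are bounded by $3\mu$ on the unit ball. Let $\eta$ bound the derivatives of orders $1,\dots,N$ of all $\mathcal L^{i,B}e$ there. Here $\eta=0$, but we keep it for later use.

Since $e_i=(\mathcal Te)_i+\mathcal L^{i,B_i}e$, inequality (9) gives

$$\|\partial_x^Ne\|_\infty\le(\tfrac14+O(\varepsilon))\mu+\eta .$$

For $1\le k<N$, differentiate $\mathcal L^{i,B}e$ at $x=0$ and use (8). With each $v^S$ given a fixed normalization, we get

$$\Big\|\sum_{j\in S}(v_j^S)^k\,\partial_x^ke_j(0)\Big\|=O(\varepsilon\mu+\eta).$$

For $k\ge2$, the scalar matrix $\big((v_j^S)^k\big)_{S,j}$ has a left inverse, because there is no resonance. For $k=1$, the same is true after deleting the columns in $B_0$, whose unknowns vanish by (6). Therefore $\|\partial_x^ke(0)\|=O(\varepsilon\mu+\eta)$.

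All implied constants depend only on the rescaled matrix $A$ and on $N$. For small $\varepsilon$, we conclude that

$$\mu=O(\eta).\tag{10}$$

Since $\eta=0$, we have $e=0$. The last sentence of the theorem follows from Lemma 3. ∎

The number of input combinations required is only linear in $n$.

**Corollary 1.** In Theorems 2 and 3, it suffices to use the sets $\mathcal U_S$ with $S\subset I$ and $|S|=\max\{3,r+1\}$, together with $\mathcal U_{B_0\cup\{i\}}$ for each $i\notin I$. For $r=1$, these are one triple and $n-3$ pairs. For $r=2$, they are $n+5$ triples. If two regular static systems with input domain $U$ are real analytic and agree on these sets, then their outputs agree on all of $U$.

*Proof.* Apply the theorem to the references, holding the other inputs at $0$. On $\mathcal U_{B_0\cup\{i\}}$, a set of $r$ unperturbed references gives $\hat z=\phi(z)$. The output identity for module $i$ follows, and (4) gives its load identity. Equivalent systems have the same outputs near $0$. In the analytic case, equality extends to the connected set $U$. ∎

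### D. Inexact Data

Finally, we show that an approximate fit to the data gives approximate modules.

**Assumption 3.** The systems $\Sigma$ and $\hat\Sigma$ belong to a family of regular static systems defined on a common neighborhood of the baseline. For each order, the derivatives of the maps in (1) are uniformly bounded over the family. The inverses of the derivatives in Assumption 1 are uniformly bounded at the baseline.

**Theorem 4.** Fix $\Sigma$, with $r\ge1$. Let $k=r+2$, or let $k=r+1$ if $r\ge2$ and $A$ has no resonance. Under Assumption 3, there are $\delta_0>0$, a neighborhood of the origin in $\mathbb R^{r+1}$, and constants $L_\alpha$ for $0<\alpha<1$, with the following property. If

$$\max_j|\hat Y_j-Y_j|\le\delta\le\delta_0\quad\text{on }\mathcal U^k,$$

then the identities (2) hold on that neighborhood with errors at most $L_\alpha\delta^\alpha$, for some $\phi$ and $M$. The map $\phi$ is uniformly bi-Lipschitz, $\phi(0)=O(\delta)$, and $M$ and $M^{-1}$ are uniformly bounded. The constants do not depend on $n$. In particular, $k=3$ is allowed for every regular system with $r\le2$.

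*Proof.* For small $\delta$, the inverse function theorem defines the maps $\phi_C$ of Lemma 1 on a fixed neighborhood. They and their inverses have uniformly bounded derivatives of every order, and $\phi_C(0)=O(\delta)$. Put $\phi=\phi_{B_0}$, and define $g_j$, $M_C$ and $e_j$ as before. The bounds on $M^{\pm1}$ follow from Assumption 3.

Write $f\approx g$ if $|f-g|=O(\delta^\alpha)$ on a fixed neighborhood for every $\alpha<1$. This relation is preserved by composition with uniformly Lipschitz maps. It is also preserved by differentiation for the maps considered here. This follows by taking $s$ large in the standard interpolation inequality on a ball,

$$\|f\|_{C^m}\le L_{m,s}\,\|f\|_\infty^{1-m/s}\,\|f\|_{C^s}^{m/s}.$$

If $u\in\mathcal U^{r+1}$ vanishes on $C$, the data give $\hat z(u)\approx\phi_C(z(u))$. Comparing sets that differ in one element, as in Lemma 1, gives $\phi_C\approx\phi$. Hence $\hat F_i(x,\phi(z))\approx F_i(x,z)$ for every $i$.

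Inverting $\hat F_C(u_C,\cdot)$ now gives $\hat z(u)\approx\phi(z(u))$ on $\mathcal U^k$. Thus (4) holds on $\mathcal U^k$ with $\approx$ in place of equality.

If $k=r+2$, differentiate this relation at fixed $z$ to obtain (5) with $\approx$. As before, this gives $M_C\approx M$ and $e_j'\approx0$, and hence $e_j\approx0$ for $j\in I$. If $k=r+1$, the same relation gives $\eta=O(\delta^\alpha)$. The normalizations in (6) hold exactly, so (10) again gives $e_j\approx0$ for $j\in I$.

Finally, use (4) on $\mathcal U_{B_0}$ and $\mathcal U_{B_0\cup\{i\}}$ to get $e_0\approx0$ and $e_i\approx0$ for $i\notin I$. Each step involves only the references and at most one other module, so the constants do not depend on $n$. ∎

## VI. Conclusion

Modules that share $r$ hidden resources can be learned without a model of the modules or of the host. Given $2r+1$ nondegenerate, uncalibrated references, it is necessary and sufficient to vary $\max\{3,r+1\}$ inputs at a time in the static case. The recovered modules predict other wirings of the same parts, within the region where they have been identified. The lower bounds also show how much the known formula contributes in [1]: without it, the same circuit requires triples instead of single inputs.

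The results have limitations. The number $r$ is assumed known, and wires are assumed to impose no load beyond that represented by $z$. The sharp identifiability results and the error bound are local. Theorem 1 gives an explicit larger region, at the cost of one more input when $r\ge2$. Proposition 4 is a worst-case statement, so particular nonlinear systems may be identifiable with fewer references. Finally, for odd $r\ge3$, we do not know whether resonant load matrices exist. They do not affect Theorem 2, but for a dynamic system with such a matrix we have shown only that the experimental order is $r+1$ or $r+2$.
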